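# Three Noise Thresholds for Exact Anisotropic Total Variation Deblurring of Cartoons with Oblique Edges

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to logarithmic factors, how much randomly placed salt-and-pepper noise anisotropic total variation (TV) deblurring can remove exactly under the $w\times w$ average kernel. The images are piecewise constant. Their edges are separated at the scale of the blur, stay away from the horizontal and vertical directions, and have corners but no junctions. For unbiased noise, the fraction of clean pixels needed is of order $w^{-1/6}$ for the TVL1 model. It is $w^{-1/3}$ for the partial TVL1 model when a fixed positive share of the retained pixels is still corrupted, and $w^{-2/3}$ when all impulses are detected. Below these thresholds recovery fails, with high probability, for each such image and all values of the regularization parameter.

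**Keywords:** total variation, partial convolution, impulsive noise, exact recovery, two-stage method.

**AMS classification:** 94A08, 90C25, 65J22

## 1 Introduction

We study the exact restoration of an image from blur and impulsive noise. Let $\bar x$ be an $n\times n$ image with circular boundary condition, that is, a real function on $\mathbb Z_n^2$. The observation $f$ is obtained by corrupting some entries of $K\bar x$, where

$$Kx(t)=\sum_{0\le a,b<w}x(t+(a,b)) \tag{1.1}$$

is the average kernel without its factor $w^{-2}$. Let $D=(D_1,D_2)$ be the forward differences, and let $\mathrm{TV}(x)=\|D_1x\|_1+\|D_2x\|_1$ be the anisotropic form of the regularizer in [12]. The standard model for impulsive noise is

$$\textbf{TVL1 model}\qquad \min_x\ \mathrm{TV}(x)+\mu\|Kx-f\|_1. \tag{1.2}$$

Two-stage methods [3] first select a set $\Omega$ of presumably clean pixels. With $P_\Omega$ denoting restriction to $\Omega$, Shen and Ji [13] consider the isotropic versions of

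$$\textbf{Partial TVL1 model}\qquad \min_x\ \mathrm{TV}(x)+\mu\|P_\Omega(Kx-f)\|_1, \tag{1.3}$$

$$\textbf{Partial noiseless model}\qquad \min_x\ \mathrm{TV}(x)\quad\text{s.t.}\quad P_\Omega Kx=P_\Omega f. \tag{1.4}$$

Their experiments vary the noise ratio NR and the ratio RC of corrupted entries in $\Omega$. They find that (1.3) tolerates more noise than (1.2), and that (1.4) can do better still when $\mathrm{RC}=0$. This raises the question of how much noise each model can tolerate.

We answer it for the cartoons defined in Section 3, whose edges are oblique, separated and free of junctions. Suppose that impulses are placed independently and are light or dark with equal probability. Suppose also that $\Omega$ contains all clean pixels and an independent random selection of impulses. For a cartoon with a corner, our results are as follows.

| Model | Exact if $1-\mathrm{NR}$ is at least | Not exact if $1-\mathrm{NR}$ is at most |
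|---|---|---|
| (1.2) | $Cw^{-1/6}(\log n)^{1/2}$ | $cw^{-1/6}$ |
| (1.3), fixed $0<\mathrm{RC}<1$ | $Cw^{-1/3}\log n$ | $cw^{-1/3}$ |
| (1.4), $\mathrm{RC}=0$ | $Cw^{-2/3}(\log n)^{5/3}$ | $cw^{-2/3}$ |

Success has probability at least $1-n^{-2}$, for $\mu$ in a range given in Theorem 3.1. Failure holds for all $\mu$ at once, with probability at least $0.99$ for large $w$. The constants depend only on a bound for the edge slopes and, in the second row, on RC.

Thus an imperfect detector squares the tolerable clean fraction, and a perfect detector squares it again. The first two rows are cases of one law, $(1-\mathrm{NR})(1-\mathrm{RC})\approx w^{-1/3}$.

Section 2 reviews related results. Section 3 proves exact recovery, Section 4 proves failure, and Section 5 concludes.

## 2 Brief review on existing results

Nikolova [11] and Chan and Esedoglu [5] established the exact-fit properties of $\ell_1$ fidelity terms. Hohage and Werner [8] proved convergence rates for inverse problems with impulsive noise as the measure of the corrupted set tends to zero. Wright and Ma [15] and Nguyen and Tran [10] allow a corrupted fraction close to one, but they use random or incoherent measurements of a sparse vector.

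Several results concern a deterministic blur. Bernstein and Fernandez-Granda [2] recover separated point sources in the presence of sparse outliers. Felzenszwalb [7] recovers sparse signals from all entries of their convolution with a box. Alberti, Felisi, Santacesaria and Trapasso [1] treat randomly sampled deconvolution with wavelet sparsity and bounded noise. De Castro, Duval and Petit [6] prove that TV recovers the structure of a piecewise constant image at low noise, under a nondegenerate source condition. We know of no earlier result that determines the noise threshold of (1.2), (1.3) or (1.4).

Two of our tools are borrowed. Sampling $\ell_1$ norms by symmetrization and contraction follows Talagrand [14]. Controlling a signal near its support by quadratic test functions is familiar from super-resolution [4].

## 3 Exact recovery

Fix $L\ge1$. Positive constants $c,C$ depend only on $L$ unless stated otherwise. We assume $w\ge w_0(L)$ and $n\ge50w$. Distances are taken in the maximum norm on the torus $(\mathbb R/n\mathbb Z)^2$. We write $|De|=|D_1e|+|D_2e|$ and $s_-=\max(-s,0)$.

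**Images.** We call $\bar x$ a *cartoon* if there is a closed subset $\Gamma$ of the torus, containing no pixel, with two properties.

1. Neighbouring pixels have equal values if the segment between them misses $\Gamma$.
2. In the open square of radius $20w$ about any point of $\Gamma$, after a rotation by a multiple of $90^\circ$, $\Gamma$ agrees with the graph of a function $g:\mathbb R\to\mathbb R$. This function increases up to some point and then decreases. On each side its difference quotients have absolute value in $[1/L,L]$. In the square, $\bar x$ takes one value below the graph and a different value above it.

We call this description a *chart*. The top of the graph may lie outside the square. If it lies inside, it is a *corner*.

The sides may be curved or rough, and the gray levels and the number of objects are arbitrary. For example, disjoint polygons with no horizontal or vertical side and with angles in $[90^\circ,270^\circ]$ form a cartoon once they are drawn large enough relative to $w$.

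**Noise.** The pixels are treated independently. Each belongs to $\Omega$ with probability $q$. A pixel of $\Omega$ is a light impulse ($f>K\bar x$) with probability $\rho_+$, a dark impulse ($f<K\bar x$) with probability $\rho_-$, and clean otherwise. The sizes of the impulses are arbitrary. Put

$$\theta=1-2\max(\rho_+,\rho_-).$$

In the setting of Section 1 we have $\rho_\pm=\mathrm{RC}/2$ and $q\theta^2=(1-\mathrm{NR})(1-\mathrm{RC})$. Model (1.2) is the case $q=1$.

Let $\phi_t(s)$ equal $0$, $|s|$, $-s$ or $s$ according as $t$ is outside $\Omega$, clean, light or dark. Put $\Phi(u)=\sum_t\phi_t(u(t))$. The one-sided derivative of the objective (1.3) at $\bar x$ in the direction $e$ is

$$\mathrm{TV}'(e)+\mu\Phi(Ke), \tag{3.5}$$

where $\mathrm{TV}'$ is the one-sided derivative of TV at $\bar x$. Both terms are sublinear in $e$. By convexity, $\bar x$ is the unique minimizer if (3.5) is positive for all $e\neq0$. It is not a minimizer if (3.5) is negative for some $e$.

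We begin with the random term. For an integer $r\ge1$, define two norms:

$$[u]_r=\|u\|_1+\sup\{\langle\psi,D_1D_2u\rangle:\ |\psi|\le r^2,\ |D\psi|\le r\},\qquad [u]_r'=\|u\|_1+r^{3/2}\,\mathrm{TV}(D_1D_2u).$$

**Lemma 3.1** *Let $\theta>0$ and $0<\kappa<1$. If $C_\kappa\log n/(q\theta^2)\le r\le n$, then with probability at least $1-n^{-2}$,*

$$\Phi(u)\ge q\theta\big(\|u\|_1-\kappa\min([u]_r,[u]_r')\big)\quad\text{for all }u. \tag{3.6}$$

**Proof:** Let $T=\{u:\min([u]_r,[u]'_r)\le1\}$ and $Z=\sup_T|\Phi-\mathbb E\Phi|$. Since $\mathbb E\Phi(u)\ge q\theta\|u\|_1$, it suffices to show $Z\le\kappa q\theta$.

Let $\varepsilon_t$ be independent random signs. The contraction principle [9, Theorem 4.12] states that

$$\mathbb EF\Big(\tfrac12\sup_T\Big|\sum\varepsilon_t\phi_t(u(t))\Big|\Big)\le \mathbb EF\Big(\sup_T\Big|\sum\varepsilon_tu(t)\Big|\Big)$$

for bounded $T$, convex increasing $F$, and fixed 1-Lipschitz functions $\phi_t$ vanishing at $0$. We symmetrize and apply it conditionally on the noise. For $s>0$ this gives

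$$\mathbb Ee^{sZ}\le\mathbb E\exp\big(4s\sup_T|\langle\zeta,u\rangle|\big),\qquad \zeta(t)=\varepsilon_t1_\Omega(t).$$

We claim that $\sup_T|\langle\zeta,u\rangle|\le\max_{a\in\mathcal A}|\langle\zeta,a\rangle|$ for a fixed set $\mathcal A$ of at most $7n^2$ vectors satisfying $\|a\|_\infty\le C/r$ and $\|a\|_2^2\le C/r$.

*First norm.* Let $M_k$ average $r$ consecutive shifts in direction $k$. Then $I-M_k=D_k^TR_k$, where $R_k$ is a convolution with at most $r$ coefficients, all bounded by $1$. Hence

$$\zeta=(M_1+M_2-M_1M_2)\zeta+D_1^TD_2^T\psi,\qquad\psi=R_1R_2\zeta.$$

Let $\Xi$ be the largest of the numbers $\|M_k\zeta\|_\infty$ and $\|R_k\zeta\|_\infty/r$. The first term is bounded by $3\Xi$, while $|\psi|\le r^2\Xi$ and $|D\psi|\le4r\Xi$. So constant multiples of the rows of $M_k$ and $R_k/r$ serve.

*Second norm.* Let $d_k$ be the Fourier symbol of $D_k$, and let $\tau=|d_1d_2|(|d_1|^2+|d_2|^2)^{1/2}$. At a frequency $\xi\in[-\frac12,\frac12]^2$ with $|\xi_1|\le|\xi_2|$, the bound $\tau\le s$ forces $|\xi_1|\le\min(|\xi_2|,Cs/\xi_2^2)$. Summing over $\xi_2$ and using symmetry, the fraction of frequencies with $\tau\le s$ is at most $C(s^{2/3}+1/n)$.

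Let $\Pi$ project onto the frequencies with $\tau\le r^{-3/2}$. Then

$$u=\Pi u+\sum_kT_kD_kD_1D_2u,$$

where the symbol of $T_k$ vanishes at those frequencies and has modulus at most $1/\tau$ elsewhere. By dyadic summation, its mean modulus is at most $Cr^{1/2}$ and its mean square is at most $Cr^2$. So the columns of $\Pi$ and $r^{-3/2}T_k$ serve, and the claim follows.

For $s\le r$ and $a\in\mathcal A$ we have $\mathbb Ee^{\pm4s\langle\zeta,a\rangle}\le e^{Cqs^2/r}$. Taking $s=c\kappa\theta r$ gives

$$\mathbb P(Z>\kappa q\theta)\le14n^2e^{-c\kappa^2q\theta^2r}\le n^{-2}.\qquad\square$$

We now fix a cartoon and write $u=Ke$. For a sign pair $\epsilon\in\{\pm1\}^2$, let

$$Q_\epsilon=\{w(a\epsilon_1,b\epsilon_2):a,b=0,\dots,16\},\qquad Y_\epsilon=\{y:\ y+\{0,w\}^2\subset Q_\epsilon\},$$

$$\Delta_a^\epsilon e(t)=e(t)-e(t+aw(\epsilon_1,0))-e(t+aw(0,\epsilon_2))+e(t+aw\epsilon).$$

By (1.1), $D_1D_2u=\Delta_1^{(1,1)}e$. Telescoping shows that, for $1\le a\le16$,

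$$\pm\Delta_a^\epsilon e\ \text{ is a sum of }a^2\text{ functions }D_1D_2u(\cdot+y)\text{ with }y\in Y_\epsilon. \tag{3.7}$$

Let $\lambda=w/(100L^3)$, and let $U$ be the $2\lambda$-neighbourhood of $\Gamma$. Each $p\in\Gamma$ has a sign pair $\epsilon(p)$ such that

$$t+y\notin U\quad\text{whenever }|t-p|\le40L\lambda\text{ and }y\in Q_{\epsilon(p)}\setminus\{0\}. \tag{3.8}$$

Indeed, in a chart take $(-1,1)$ on the increasing side and $(1,1)$ on the decreasing side. Then $p+y$ lies at least $w/L$ above the graph, so its distance from $\Gamma$ is at least $w/(2L^2)$.

Next we extend the signs of $D\bar x$ to a field $\sigma$ on the $3\lambda$-neighbourhood of $\Gamma$. In an unrotated chart, let $\sigma_2$ be the sign of the upper value minus the lower value, and let

$$\sigma_1(i,j)=-\sigma_2\,\mathrm{sgn}(g(i+1)-g(i)).$$

Rotated charts are treated likewise. The definitions agree, because along a monotone side $\sigma$ is the pair of signs of the jumps across that side. The field is locally constant except within distance $7L\lambda$ of a corner. There $\sigma_1$ depends only on $i$, and $\sigma_2$ only on $j$.

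Choose the following smooth $[0,1]$-valued functions, with derivatives of order $k\le2$ bounded by $Cw^{-k}$.

- A function $\omega$ vanishes within distance $\lambda$ of $\Gamma$ and equals $1$ outside $U$.
- Functions $\chi_l$ have bounded overlap and form a partition of unity near $U$. Each is supported within $10L\lambda$ of a point $p_l\in\Gamma$. Every corner is some $p_l$, and within $8L\lambda$ of it this $\chi_l$ equals $1$ and the others vanish.

For an integer $1\le m\le w$, put $z=(1-\omega^m)\sigma$, extended by zero. Define $\nu_k=|D_ke|-z_kD_ke$ where $D_k\bar x=0$, and $\nu_k=0$ elsewhere. Let $\nu=\nu_1+\nu_2$ and $\mathcal N=\sum_t\nu(t)$. Then

$$\mathrm{TV}'(e)=\mathcal N+\langle z,De\rangle,\qquad \nu\ge\omega^m|De|,\qquad \nu_k\ge(\sigma_kD_ke)_-\ \text{ where }D_k\bar x=0. \tag{3.9}$$

If $\mathcal N=0$ and $u=0$, then $e=0$. Indeed, $De$ vanishes outside $U$ by (3.9), and then in $U$ by (3.7) and (3.8). A constant $e$ with $Ke=0$ is zero.

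Finally, let $\eta_\epsilon=(\omega\sum\chi_l)^m$, where the sum is over the corners $p_l$ with $\epsilon(p_l)=\epsilon$. The base is $C/w$-Lipschitz. Distinguishing whether it is at least $1/3$ at $t$, we get

$$|\eta_\epsilon(t)-\eta_\epsilon(t')|\le\frac{Cm}w\big(\eta_\epsilon(t)+2^{-m}\big)\quad\text{for }|t-t'|\le6. \tag{3.10}$$

**Lemma 3.2** *For every $e$,*

$$\mathrm{TV}'(e)\ge\frac12\mathcal N-\frac{Cm}w\Big[\Big(\frac mw+2^{-m}\Big)\|u\|_1+\sum_\epsilon\sum_{y\in Y_\epsilon}\|\eta_\epsilon\,u(\cdot+y)\|_1\Big].$$

**Proof:** We estimate $\langle z,De\rangle=\sum_l\langle\chi_lz,De\rangle$. In the $l$-th term, write $e$ as $\Delta_a^{\epsilon(p_l)}e$ plus three signed translates of $e$, and average over $a=1,\dots,16$.

The translates involve $De$ at pixels $t+awd$, where $t\in U$ and $d$ is one of eight directions. These pixels lie outside $U$ by (3.8). For a given pixel and direction, only one value of $a$ can occur. Otherwise $t+awd=t'+a'wd$ with $a<a'$, and (3.8) would give $t=t'+(a'-a)wd\notin U$. Each pixel therefore receives total weight at most $8/16$, and the translates contribute at most $\mathcal N/2$.

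By (3.7), the other terms have the form $\pm\langle D_1^TD_2^TD^T(\chi_lz),u(\cdot+y)\rangle$. Where $\sigma$ is locally constant, the first factor is $O(m^2/w^2)$. Where $\sigma$ changes, only the $\chi_l$ of the corner is nonzero, and it equals $1$. There $D_2z_1=-\sigma_1D_2\eta_\epsilon$ and $D_1z_2=-\sigma_2D_1\eta_\epsilon$. So (3.10) bounds the first factor by $Cm(\eta_\epsilon+2^{-m})/w$. Summing over $l$ completes the proof. □

Near an edge, $\mathcal N$ controls only one sign of the gradient. The next lemma shows that this is enough.

**Lemma 3.3** *If $1\le r\le cw$, then $[u]_r\le C(\|u\|_1+r^3\mathcal N)$ for every $e$.*

**Proof:** Let $B$ be a square of radius $r$. Let $\psi$ be supported in $B$, with zero sum and $|D\psi|\le1$. We first prove

$$\langle\psi,e\rangle\le C\sum_{t\in B^*}\big(r^2\nu(t)+|u(t)|/r\big), \tag{3.11}$$

where $B^*=B'+\{-w,0,w\}^2$ and $B'$ is the concentric square of radius $Cr$.

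The Poincaré inequality gives $|\langle\psi,e\rangle|\le Cr^2\sum_B|De|$. This proves (3.11) if $B$ misses $U$. Otherwise take $p\in\Gamma$ within $2\lambda$ of $B$, and put $\tilde e=\Delta_1^{\epsilon(p)}e$. By (3.8), the same inequality bounds $\langle\psi,e-\tilde e\rangle$. It remains to bound $\langle\psi,\tilde e\rangle$.

Work in the chart at $p$, with $B$ centred at the origin. After changing the signs of $\bar x,e,\psi$ if necessary, $\sigma_2=1$. Put $h(i)=\lfloor g(i)\rfloor$. By (3.8) and (3.9),

$$\sum_{(i,j)\in B',\ j\ne h(i)}(D_2\tilde e(i,j))_-\le\sum_{B^*}\nu. \tag{3.12}$$

Let $s(i)=\sum_j\psi(i,j)$, and let $\beta(j)$ be a tent of half-width $r$ and sum $1$. Then $\psi=s(i)\beta(j)+D_2^TG$, where $G$ is supported in $B$ and

$$|G|\le Cr^2,\qquad|DG|\le Cr,\qquad|DD_2G|\le C,\qquad|D_1D_2(s\beta)|\le C/r.$$

If $|h(i)|\le5r$ for some $|i|\le2r$, choose $R=Cr\ge r$ with $|h(i)|\le R$ for all $|i|\le2r$. Otherwise set $R=r$ and replace $h$ by $0$. In the latter case the construction below never meets the edge.

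Let $\alpha(i)$ and $\gamma(j)$ be smooth cutoffs at scale $r$. They equal $1$ on $|i|\le r$ and $|j|\le R$, and vanish for $|i|\ge2r$ and $|j|\ge R+r$, respectively. With $h=h(i)$, define

$$\widetilde G(i,j)=\gamma(j)\big[G(i,h)+D_2G(i,h)(j-h)+C_1\alpha(i)(j-h)^2\big].$$

For large $C_1$, Taylor's formula shows that the bracket is at least $G(i,j)$. Since $G=0$ where $\gamma<1$, we have $0\le\widetilde G-G\le Cr^2$. Moreover, $\widetilde G=G$ at $j=h(i)$.

The increments of $h$ are at most $L+1$. Hence the bracket equals $\sum_{k=0}^2a_k(i)j^k$ with $|D_1a_k|\le Cr^{1-k}$, and so $|D_1D_2^2\widetilde G|\le C/r$. Now

$$\langle\psi,\tilde e\rangle=\langle s\beta+D_2^T\widetilde G,\tilde e\rangle-\langle\widetilde G-G,D_2\tilde e\rangle.$$

The first term is at most $(C/r)\sum_{B^*}|u|$, by (3.7) and summation by parts. The second contributes at most $Cr^2\sum_{B^*}\nu$, by (3.12). This proves (3.11).

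Now let $|\psi|\le r^2$ and $|D\psi|\le r$. Take a smooth partition of unity $\{\pi_B\}$ at scale $r$, and let $\bar\psi_B$ be the $\pi_B$-weighted mean of $\psi$. Then

$$\psi=\sum_B\pi_B\bar\psi_B+\sum_B\pi_B(\psi-\bar\psi_B).$$

The first sum has bounded mixed differences, so its pairing with $D_1D_2u$ is at most $C\|u\|_1$. Each term of the second has zero sum and differences $O(r)$. Since $D_1D_2u$ is a sum of four signed translates of $e$, (3.11) applies to each term. The sets $B^*$ have bounded overlap, and the lemma follows. □

Combining the three lemmas gives the recovery theorems.

**Theorem 3.1** *Let $\theta>0$, and suppose that*

$$\frac Cw\le\mu q\theta\le c\Big(\frac{q\theta^2}{\log n}\Big)^3. \tag{3.13}$$

*Then, with probability at least $1-n^{-2}$, every cartoon is the unique minimizer of (1.3) for its own data, whatever the sizes of the impulses. Such a $\mu$ exists if $q\theta^2\ge C'w^{-1/3}\log n$.*

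**Proof:** Take $m=1$, so that Lemma 3.2 gives $\mathrm{TV}'(e)\ge\frac12\mathcal N-C\|u\|_1/w$. Choose $\kappa$ so that its product with the constant of Lemma 3.3 is at most $1/4$. Let $r=\lceil C_\kappa\log n/(q\theta^2)\rceil$. By (3.13), $\mu q\theta r^3\le1$ and $r\le w^{1/3}$. On the event (3.6),

$$\mathrm{TV}'(e)+\mu\Phi(u)\ge\frac12\mathcal N-\frac Cw\|u\|_1+\mu q\theta\Big(\frac34\|u\|_1-\frac14r^3\mathcal N\Big)\ge\frac14\mathcal N+\frac{\mu q\theta}2\|u\|_1.$$

This is positive for $e\ne0$. □

**Theorem 3.2** *Let $\rho_+=\rho_-=0$ and $q\ge C(\log w/w)^{2/3}\log n$. Then, with probability at least $1-n^{-2}$, every cartoon is the unique solution of (1.4) for its own data.*

**Proof:** Choose $\kappa\le1/2$ and $r$ as above, and take $m=\lceil\log_2w\rceil$. The hypothesis makes $\gamma=mr^{3/2}/w$ as small a constant as we wish. In particular $r\le w^{2/3}$.

Let $e\neq0$ be such that $u=Ke$ vanishes on $\Omega$. On the event (3.6), using Lemma 3.3 for the first bound, we have

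$$\|u\|_1\le r^3\mathcal N,\qquad \|v\|_1\le r^{3/2}\,\mathrm{TV}(D_1D_2v)\ \text{ for all }v\text{ vanishing on }\Omega. \tag{3.14}$$

Since $e\ne0$, the first bound implies $\mathcal N>0$.

Fix $\epsilon$ and $y\in Y_\epsilon$, and put $v=\eta_\epsilon(\cdot-y)u$. By (3.10),

$$\mathrm{TV}(D_1D_2v)\le\sum_t\eta_\epsilon(t)|DD_1D_2u(t+y)|+\frac{Cm}w\big(\|v\|_1+2^{-m}\|u\|_1\big).$$

The sum is bounded by four sums $\sum_t\eta_\epsilon(t)|De(t+y')|$ with $y'\in Q_\epsilon$. Each is at most $\mathcal N$. For $y'=0$ this follows from $\eta_\epsilon\le\omega^m$ and (3.9), and for $y'\ne0$ from (3.8).

As $v$ vanishes on $\Omega$ and $\gamma$ is small, (3.14) yields $\|v\|_1\le8r^{3/2}\mathcal N+\|u\|_1/w$. Lemma 3.2 now gives

$$\mathrm{TV}'(e)\ge\big(\tfrac12-C\gamma-C\gamma^2\big)\mathcal N>0.\qquad\square$$

## 4 Failure of exact recovery

### 4.1 Preparation

In this section $\bar x$ is a cartoon with a corner, and we work in the chart at that corner. Rotation changes $K$ only by a translation, and changing the sign of $\bar x$ interchanges $\rho_\pm$. We may therefore assume that the set $E$ of pixels below the graph has the larger value.

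A *run* is a maximal interval of columns on which $h(i)=\lfloor g(i)\rfloor$ is constant. The heights of the runs to the left and right of the highest run are the *left levels* and *right levels*. Run lengths, and gaps between consecutive levels of one side, are at most $C$.

Let $A$ be a set of pixels in the chart. Take $e=-1_A$ if $A\subset E$, and $e=1_A$ if $A$ misses $E$. Then $\mathrm{TV}'(e)$ is the length of the part of $\partial A$ off the digital edge, minus the length of the part on it. Consequently,

$$\mathrm{TV}'(e)\le0\ \text{ if }A\text{ is a rectangle with two adjacent sides on the digital edge.} \tag{4.15}$$

Let $A$ be the top row of $E$, so that $\mathrm{TV}'(-1_A)=-2$. Let $p$ be the lowest pixel outside $E$ in the column just left of $A$. By (4.15), the perturbation $e_0=|A|1_{\{p\}}-1_A$ satisfies

$$\mathrm{TV}'(e_0)\le-2.$$

It has zero sum and bounded diameter. Hence $u_0=Ke_0$ is bounded, and its support $S$ has at most $Cw$ pixels.

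### 4.2 Failure at high noise ratios

**Theorem 4.1** *Let $\bar x$ be a cartoon with a corner. With probability at least $1-C(q^{3/2}w+q)$, some $e$ satisfies $P_\Omega Ke=0$ and $\mathrm{TV}'(e)<0$. In that event $\bar x$ solves neither (1.4) nor (1.3), for any $\mu$.*

**Proof:** Let $\Omega^*=\Omega+\{0,w\}^2$. For $t\in\Omega\cap S$, put $d_t=\min(w,\mathrm{dist}(t,\Omega^*\setminus\{t\}))$. Fix a smooth $\beta$, supported in the open unit ball, with $\beta(0)=1$. Define

$$V=\sum_{t\in\Omega\cap S}u_0(t)\,\beta\big((\cdot-t)/d_t\big),\qquad e=e_0-D_1D_2V.$$

Then $V=u_0$ on $\Omega\cap S$, and $V=0$ on the rest of $\Omega^*$.

Except with probability $Cq^2w$, no point of $\Omega\cap S$ is a translate of a point of $\Omega$ by a nonzero element of $\{0,w\}^2$. In that case $KD_1D_2V=\Delta_1^{(1,1)}V$ equals $u_0$ on $\Omega$, so $P_\Omega Ke=0$.

We also have $\mathrm{TV}(D_1D_2V)\le C\sum1/d_t$. Given $t\in\Omega$, the probability that $d_t\le s$ is at most $Cqs^2$ for $1\le s<w$. The conditional mean of $1/d_t$ is therefore at most $C\sqrt q+1/w$, and

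$$\mathbb E\,\mathrm{TV}(D_1D_2V)\le C(q^{3/2}w+q).$$

Since $\mathrm{TV}'(e)\le-2+\mathrm{TV}(D_1D_2V)$, Markov's inequality finishes the proof. □

### 4.3 Failure caused by corrupted entries

Undetected impulses allow a cheaper descent direction. By softening both sides of a corner, one can fit the noise row by row at almost no cost in total variation. The next lemma supplies the softening.

**Lemma 4.1** *Fix one side of the corner. Let $b(j)\ge0$ be supported at depths between $C$ and $cw$ below the corner. Suppose that its second difference is nonnegative at every $j$ that is not a level of this side. Then there is $\Theta\ge0$, supported within distance $C$ of the side, with*

$$\sum_i\Theta(i,j)=b(j),\qquad\mathrm{TV}'(D_2^T\Theta)\le0.$$

**Proof:** Let $j_k$ be the levels in increasing order, and let $I_k$ be the corresponding runs. On $[j_k,j_{k+1}]$, write $b$ as the sum of a convex nonincreasing function vanishing at the right end and a convex nondecreasing function vanishing at the left end. To do so, split $b-\min b$ at a minimum point, and split the constant $\min b$ linearly.

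Joining the pieces at each level gives $b=\sum b_k$, where $b_k$ is supported in $(j_{k-1},j_{k+1})$ and peaks at $j_k$. Put

$$\Theta(i,j)=\sum_k|I_k|^{-1}1_{I_k}(i)\,b_k(j).$$

By convexity, $D_2^T\Theta$ is a nonnegative combination of the functions $1_{I_k\times(j_k,j]}$ with $j\le j_{k+1}$, and $-1_{I_k\times[j,j_k]}$ with $j>j_{k-1}$. Each of them satisfies (4.15). □

**Theorem 4.2** *Let $\bar x$ be a cartoon with a corner, let $0<\rho_0\le\rho_\pm\le1/2$, and put $\theta^*=1-2\min(\rho_+,\rho_-)$. If $q\theta^{*2}\le cw^{-1/3}$, then with probability at least $1-Cw^{-1/3}$ there is no $\mu>0$ for which $\bar x$ minimizes (1.3). Here $c$ and $C$ may also depend on $\rho_0$.*

For unbiased noise $\theta^*=\theta$, so this matches Theorem 3.1 up to the factor $\log n$.

**Proof:** We may assume that $w$ is large and, by Theorem 4.1, that $q\ge1/w$. Put

$$\delta=\max(q\theta^{*2},1/w),\qquad\bar\theta=\sqrt{\delta/q}\in[\theta^*,1],\qquad H=c_1/\delta,\qquad M=\lfloor c_2H\rfloor.$$

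We choose $c_1$ so that the construction below fits in a square of side $w/2$. The small constant $c_2$ is chosen in Step 3.

*Step 1: a family of cheap directions.* Let $j^*$ be a right level at depth $H+O(1)$, and put $b^*(j)=2\max(1-|j-j^*|/M,0)$. In the interval $|j-j^*|\le M/2$, choose at least $cM$ tents $\tau_k$ of height $1$ and bounded width. They have disjoint supports, peaks at left levels, and feet at right levels.

For any index set $J$, let $b=\sum_{k\in J}\tau_k$. Lemma 4.1 applies to $b$ on the left side and to $b^*-b$ on the right side. Call the resulting functions $\Theta^{\rm left}$ and $\Theta^{\rm right}$. Let $\alpha(i)$ be a tent of half-width $M$ and sum $1$, centred where the right side has height $j^*$. Define

$$\Theta=\Theta^{\rm left}+\Theta^{\rm right}-\alpha(i)b^*(j),\qquad e=D_2^T\Theta.$$

For every $J$,

$$\mathrm{TV}'(e)\le\mathrm{TV}\big(D_2^T(\alpha b^*)\big)\le C/M. \tag{4.16}$$

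The rows of $\Theta$ have zero sum. Hence $V(i,j)=\sum_{i'\le i}\Theta(i',j)$ is supported in our square. We have $Ke=\mathcal LV$, where $\mathcal L=-KD_1^TD_2^T$ produces four signed translates with disjoint supports. Summing the three parts of $\Theta$ along each row gives

$$V=\sum_{k\in J}V_k+V_0+V',\qquad V_k=\tau_k(j)1_E(i,j),$$

$$V_0=b^*(j)\Big(1\{(i,j)\text{ is to the right of }E\}-\sum_{i'\le i}\alpha(i')\Big).$$

The function $V_0$ is bounded and has at most $CM^2$ nonzero entries. The remainder $V'$ depends on $J$. It is bounded, and is supported in a fixed set of $CM$ pixels along the two sides.

*Step 2: choosing $J$.* The variables $X_k=\Phi(\mathcal LV_k)$ are independent. Each has the form $\sum_ta_t\xi_t$, with at most $CH$ weights $a_t\in(0,1]$, of which at least $cH$ equal $1$. The independent variables $\xi_t$ equal $\pm1$ with probabilities $q(1\pm\theta_t)/2$, and equal $0$ otherwise. Here $0\le\theta_t\le\min(\bar\theta,1-2\rho_0)$.

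Let $\mathbb P_0$ be the law of these $\xi_t$ when all $\theta_t=0$. Under $\mathbb P_0$, $X_k$ is symmetric. Its variance is of order $qH=c_1\bar\theta^{-2}$, and its fourth moment is $O(\bar\theta^{-4})$. By the Paley–Zygmund inequality, $\mathbb P_0(X_k\le-c/\bar\theta)\ge c$. Moreover,

$$\mathbb E_0\frac{d\mathbb P_0}{d\mathbb P}=\prod_t\Big(1+\frac{q\theta_t^2}{1-\theta_t^2}\Big)\le e^{CH\delta}\le C.$$

The Cauchy–Schwarz inequality now gives $\mathbb P(X_k\le-c/\bar\theta)\ge c$.

Let $J$ consist of the indices for which this event occurs. By Chebyshev's inequality, with probability at least $1-C/M$,

$$\sum_{k\in J}X_k\le-c_3M/\bar\theta,$$

where $c_3>0$ does not depend on $c_2$.

*Step 3: large $\mu$.* The variable $\Phi(\mathcal LV_0)$ has mean at most $Cq\bar\theta M^2\le Cc_2M/\bar\theta$ and variance at most $CM/\bar\theta^2$. For every $J$, $\Phi(\mathcal LV')$ is at most $C$ times the number of points of $\Omega$ in a fixed set of $CM$ pixels. This number has mean and variance at most $CqM\le C\sqrt\delta\,M/\bar\theta$.

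Choose $c_2$ small, and recall that $\delta$ is small because $w$ is large. By sublinearity and Chebyshev's inequality, with probability at least $1-C\delta$,

$$\Phi(Ke)\le-c_3M/(2\bar\theta).$$

Together with (4.16), this makes (3.5) negative for all $\mu\ge\mu_1:=C\bar\theta\delta^2$.

*Step 4: small $\mu$.* The variable $\mu_1\Phi(u_0)$ has mean at most $C\delta^3w$, which is at most $1$ by hypothesis. Its variance is at most $C\delta^5w\le C\delta^2$. It is therefore less than $2$ with probability at least $1-C\delta^2$. In that event $e_0$ makes (3.5) negative for all $\mu\le\mu_1$. □

### 4.4 Miscellaneous remarks

**Biased noise.** Theorem 3.1 permits any bias with $\max(\rho_+,\rho_-)<1/2$. Conversely, if impulses of one kind form a majority of $\Omega$, then $e\equiv1$ or $e\equiv-1$ makes (3.5) negative.

**Isotropic TV.** The recovery theorems are false for the isotropic total variation $\sum_t\|Dx(t)\|_2$. To see this, let $\bar x=1\{i>j\}$ on a square of radius $w$. Define $\gamma(0)=-16$, $\gamma(\pm1)=9$, $\gamma(\pm3)=-1$, and $\gamma=0$ elsewhere.

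The moments of $\gamma$ of orders $0,1,2$ vanish. So there is a finitely supported $v$ such that $V=v(i-j)$ and $e=D_1D_2V$ satisfy $D_1e=\gamma(i-j)$. The derivative of the isotropic total variation, per row, is

$$2\gamma(0)+\sum_{s\ne0,1}\sqrt{\gamma(s)^2+\gamma(s-1)^2}=-10.$$

The derivative stays negative if $V$ is truncated to a large constant number of rows. Then $Ke$ has boundedly many nonzero entries.

Suppose that $1-q+q\min(\rho_+,\rho_-)\ge\rho_0>0$. With probability bounded below in terms of $\rho_0$, each of these entries is discarded or carries an impulse of its own sign, so that $\Phi(Ke)\le0$. There are $cw$ independent positions along the edge. Exact recovery therefore fails for all $\mu$ with probability at least $1-e^{-c(\rho_0)w}$.

## 5 Conclusions

For the average kernel and cartoons with separated oblique edges and a corner, the three anisotropic models have threshold exponents $1/6$, $1/3$ and $2/3$ under unbiased noise. The last exponent comes from hiding a flattened corner between the retained pixels. The first two come from a conflict over $\mu$: a small value flattens the corner, while a large value lets its two sides fit the undetected impulses.

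A logarithmic gap remains between success and failure. Theorem 3.1 has content only when $w\ge C\log^3n$, and the constants are not intended for small kernels. We have not treated horizontal or vertical tangents, junctions, other kernels, or detectors whose errors depend on the image.
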